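# Hardness of Bounding the Decay Rate of SIS Spreading Processes with Phase-Type Transmission and Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ogura and Preciado bounded the decay rate of the susceptible-infected-susceptible (SIS) model with phase-type transmission and recovery times using a matrix of linear size. They noted that higher-order moments could tighten the bound. We establish worst-case limits on such improvements. Our examples are undirected graphs with $n$ nodes and bounded degree. Transmission times are two-phase hyperexponential, and recovery times are Erlang with mean one and $O(\log n)$ phases. Both distributions are common to all nodes, but their parameters depend on $n$. For any constants $\Lambda,a\ge1$, we prove that it is NP-hard to distinguish a decay rate of at least $\Lambda$ from one of at most $n^{-a}$. Without any complexity assumption, we also construct models with decay rate at least $\Lambda$ on which no bounding moment closure or sum-of-squares Lyapunov certificate of order at most $cn$ proves a rate above $n^{-a}$. Here $c>0$ and the implied constants depend on $\Lambda$ and $a$. Order $n$ suffices on these models, so the bound is optimal up to a constant factor.

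## I. Introduction

Predicting how quickly an infection disappears from a network is a basic problem in the analysis and control of epidemics. For the Markovian SIS model, the spectral radius of the network gives a lower bound on the exponential decay rate [2]. Non-exponential transmission times can change the dynamics substantially [3]. To account for them, Ogura and Preciado [1] introduced the generalized networked SIS (GeNeSIS) model, in which transmission and recovery times have phase-type distributions. They expressed its decay rate exactly through a matrix of exponential size and bounded it through a matrix of linear size. They also remarked that keeping the discarded higher-order terms would reduce the loss, at the price of a larger matrix.

Several works follow this route. The authors in [4], [5] obtained improved bounds for Markovian models from second-order moments, and the authors in [6] examined the accuracy of closures for non-Markovian epidemics. Linear and semidefinite hierarchies for moments of Markov processes were developed in [7], [8]. On the negative side, the outbreak size and several forecasting quantities are hard to compute in other network models [9], [10]. These results do not determine how large a closure must be to give a useful bound on the decay rate of the GeNeSIS model.

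In this paper, we show that in the worst case the order of the closure must be proportional to the number $n$ of nodes. We also show that approximating the decay rate within any fixed additive constant, or any fixed power of $n$, is NP-hard. Both results hold on graphs of bounded degree, with two transmission phases and $O(\log n)$ recovery phases whose parameters depend on $n$. For the Markovian model, simulation solves the corresponding gap problem.

Our construction uses the fact that an infected node ignores further infection attempts. If transmissions come in a short burst, the rest of the infectious period acts as a refractory period. A wave can then persist by circling a long cycle, as in excitable media [11], [12]. We tune the recovery time so that the cycle must be almost Hamiltonian. Hardness of approximation for such cycles and paths is classical [13], [14], but we need a reduction in which every chord of the cycle is long. For the lower bound on closures, we compare graphs built from an unsatisfiable parity system and from its homogeneous version. This idea is due to Cai, Fürer, and Immerman [15]. It was applied to sum-of-squares proofs in [16] and to Hamiltonicity in [17].

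Section II collects the results that we quote, and Section III defines the model and the certificates. Section IV relates the decay rate to Hamiltonian cycles. Section V encodes constraint systems as graphs. Section VI states and proves the main theorems.

## II. Mathematical Preliminaries

Graphs are simple and undirected, and paths do not repeat nodes. We write $\mathcal N_i$ for the set of neighbors of node $i$ and $\eta(M)$ for the spectral abscissa of a matrix $M$. If $M$ is Metzler and $\mu<-\eta(M)$, then $Mu\le-\mu u$ for some positive vector $u$. Conversely, such a vector implies $\eta(M)\le-\mu$.

**Definition II.1.** A graph with $K$ nodes is *$\gamma$-wide* if it has a Hamiltonian cycle such that every other edge joins two nodes at distance at least $\gamma K$ along the cycle. It is *$\gamma$-short* if every path has at most $(1-\gamma)K$ nodes.

A *constraint system* has $N$ Boolean variables. Each constraint involves three distinct variables and allows a nonempty set of their assignments. The system is *$D$-bounded* if each variable occurs in at least one and at most $D$ constraints. It is *$\delta$-far* if every assignment violates at least a fraction $\delta$ of the constraints. The first lemma is a form of the PCP theorem.

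**Lemma II.2** ([18]). *For some $\delta>0$, it is NP-hard to distinguish satisfiable $5$-bounded systems from $\delta$-far ones.*

A real function on $\mathbb F_2^N$ has *degree at most $k$* if it is a sum of functions of at most $k$ coordinates each.

**Lemma II.3** (Grigoriev [19], Schoenebeck [20]). *There are constants $D,c_0>0$ with the following property. For infinitely many $N$, there exist a $D$-bounded, $1/4$-far system $B\sigma=c$ of parity equations and a linear functional $\tilde E$ on the real functions of $\sigma\in\mathbb F_2^N$ such that*
$$\tilde E[1]=1,\qquad \tilde E[g^2]\ge0,\qquad \tilde E\big[g\,\mathbf 1\{\sigma\text{ violates }e\}\big]=0$$
*for every equation $e$ and every $g$ of degree at most $c_0N$.*

*Proof.* Take $100N_0$ random three-variable parity equations in $N_0$ variables. With probability $1-o(1)$, a functional with these properties exists up to degree $\Omega(N_0)$; see [20] and the statement in [16, Theorem 2.1]. By Hoeffding's inequality, with probability at least $1-2^{N_0}e^{-2N_0}$, every assignment violates at least $40N_0$ equations.

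Delete every equation containing a variable that occurs more than $D=10^5$ times. Each equation is deleted with probability at most $900/D$. Hence, with probability at least $0.9$, at most $10N_0$ equations are deleted. Removing the unused variables leaves $N=\Theta(N_0)$ variables, and the restricted functional keeps its properties. ∎

## III. SIS Model and Certificates of Decay

### A. Generalized Networked SIS Model

We recall the model of [1] on a graph $G$ with $n$ nodes and adjacency matrix $A=[a_{ij}]$. When a node becomes infected, it begins an *episode*, whose length has a phase-type distribution $(\psi,R)$. It also starts one *clock* toward each neighbor. A clock rings at the points of a renewal process with phase-type increments $(\phi,T)$. Each ring during the episode is an *attempt*, which infects the neighbor if that neighbor is susceptible and otherwise has no effect on it. At the end of the episode the node becomes susceptible. All lengths and clocks are independent.

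Let $y^i$ be the indicator vector of the recovery phase of node $i$, and let $x^{ji}$ be that of the phase of its clock toward $j$. Both vanish when $i$ is susceptible. The *local state* of $i$ is $\xi_i=(y^i,(x^{ji})_{j\in\mathcal N_i})$. Then $\xi=(\xi_i)_i$ is a finite Markov process [1, Section IV], whose generator we denote by $\mathcal L$. Put $z_i=\mathbf 1^\top y^i$ and $Z=\sum_i z_i$.

**Definition III.1** ([1]). The *decay rate* is
$$\lambda=-\max_{\mathcal V_0}\ \limsup_{t\to\infty}\frac{\log E[Z(t)]}{t},$$
where $\mathcal V_0$ is the set of nodes that become infected at time $0$.

With $b=-T\mathbf 1$, define
$$M_0=(T^\top+\phi b^\top)\otimes I+I\otimes R^\top,\qquad M_1=(\phi b^\top)\otimes(\psi\mathbf 1^\top).$$
The main bound in [1] is $\lambda\ge-\eta(\mathcal A)$, where, up to a permutation of coordinates, $\mathcal A=I_n\otimes M_0+A\otimes M_1$.

### B. Certificates of Order $k$

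Let $\mathcal F_k$ be the linear span of the functions that depend on the local states of at most $k$ nodes. These nodes need not be adjacent. Let $\mathcal C_k$ be the cone of sums of squares of elements of $\mathcal F_k$. It contains every nonnegative function of $k$ local states.

**Definition III.2.** A *certificate of order $k$ for the rate $\mu$* is a function $V$ such that
$$V-Z\in\mathcal C_k,\qquad -\mathcal LV-\mu V\in\mathcal C_k. \tag{1}$$
We let $\lambda_k$ be the supremum of the rates that have such a certificate.

The next proposition shows that these certificates cover *bounding moment closures*, which obtain a linear comparison system by discarding nonnegative terms.

**Proposition III.3.** *We have $\lambda_k\le\lambda$ for every $k$. Moreover, let $w$ and $g$ be vectors with entries in $\mathcal C_k$ such that $\mathbf 1^\top w-Z\in\mathcal C_k$ and $\mathcal Lw=Mw-g$ for a Metzler matrix $M$. Then $\lambda_k\ge-\eta(M)$. In particular, $\lambda_2\ge-\eta(\mathcal A)$ if $G$ has no isolated nodes.*

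*Proof.* The inequalities $V\ge Z$ and $\mathcal LV\le-\mu V$ give
$$E[Z(t)]\le E[V(\xi(t))]\le e^{-\mu t}E[V(\xi(0))], \tag{2}$$
which proves the first claim.

For $\mu<-\eta(M)$, choose $u\ge\mathbf 1$ with $M^\top u\le-\mu u$. Then $V=u^\top w$ satisfies (1), because $-\mathcal LV-\mu V=(-M^\top u-\mu u)^\top w+u^\top g$.

For the last claim, let $w$ have the blocks $w^{ji}=x^{ji}\otimes y^i$ used in [1]. They satisfy
$$\mathcal Lw^{ji}=M_0w^{ji}+M_1\sum_h a_{ih}w^{ih}-z_iM_1\sum_h a_{ih}w^{ih}.$$
The subtracted term has entries in $\mathcal C_2$. On vectors whose $(j,i)$ block is independent of $j$, the resulting matrix $M$ acts as $\mathcal A$. A positive vector with $\mathcal Au\le-\mu u$ therefore yields one for $M$, and $\eta(M)\le\eta(\mathcal A)$. ∎

The closure in [5] has this form with $k=3$. Definition III.2 also permits signed coefficients and semidefinite constraints.

## IV. Spreading Along Hamiltonian Cycles

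In this section, we turn a graph $H$ into a GeNeSIS model whose decay rate reveals whether $H$ is wide or short.

### A. Construction of the Model

Fix $d\ge2$, $\Lambda\ge1$, and a rational $\gamma\in(0,1/2]$, and put $\theta=\gamma/10$. Let $H$ be a connected graph with $K$ nodes and maximum degree at most $d$. For an integer $1\le s\le K^{1/20}$, set
$$\zeta=K^{-s-4},\qquad \Delta=6(s+4),\qquad \ell=\big\lceil (de^{2\Lambda}/\theta)^2\big\rceil\Delta,$$
$$\kappa=1/\lceil K^{1/4}\rceil,\qquad q=\lceil4/\theta^2\rceil(s+4)\lceil\log_2K\rceil,\qquad r=(1-5\theta)K\ell .$$

Replace each edge of $H$ by a *link*, consisting of $\Delta$ internally disjoint paths with $\ell$ edges each. We call these paths *strands*, their inner nodes *relays*, and the nodes of $H$ *hubs*. The resulting graph has $n=\Theta(Ks^2)$ nodes and maximum degree at most $d\Delta$.

Recovery times are Erlang with $q$ phases and mean one. Transmission times are given by
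$$\phi=(1-\kappa,\ \kappa)^\top,\qquad T=-\operatorname{diag}(r,\ \zeta/2).$$
We call the two transmission phases *fast* and *slow*, and we denote the model by $G(H,s)$.

**Theorem IV.1.** *The following statements hold for $G(H,s)$ whenever $K$ exceeds a constant depending only on $d,\gamma,\Lambda$.*

1. *If $H$ is $\gamma$-wide, then $\lambda\le K^{-s}$.*
2. *If $H$ is $\gamma$-short, then $\lambda\ge\lambda_n\ge\Lambda$.*

The intuition is that a recovery takes about as long as crossing $(1-\gamma/2)K$ links. A wave following a Hamiltonian cycle finds the next hub recovered, while the hubs across long chords are still infected and block any shortcut. In a short graph, the wave runs out of new hubs before the ones it has visited recover.

In the proof, we stretch time by the factor $r$. The fast rate is then $1$, the slow rate is $\zeta/(2r)$, and the mean recovery time is $r$. Define
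$$\tau=\kappa^{-1}\log(1/\zeta),\qquad W=\ell\tau .$$
We have $\Delta,\ell=O(K^{1/20})$, $q=O(K^{1/20}\log K)$, and $\tau=O(K^{3/10}\log K)$. Hence, for large $K$ and uniformly in $s$,
$$\ell\kappa\le K^{-1/6},\quad 2W+\ell\le\theta K\ell,\quad \Delta q\tau^2=o(K),\quad e^{-\theta^2K/(8\tau^2)}\le\zeta. \tag{3}$$
The definition of $r$ also gives
$$(1-6\theta)K\ell\le(1-\theta)r,\qquad (1+\theta)r\le(1-4\theta)K\ell. \tag{4}$$

The *data* of an episode are its length and the trajectories of its clocks, which we may sample in advance. We let each clock carry an exponential variable $X$ of mean one. This is its first ring time if it starts fast, and it is unused otherwise.

A clock is *regular* if it reaches the slow phase by age $\tau$ and, having reached it, does not ring before age $2r$. An episode is *regular* if its clocks are regular and its length lies in $[(1-\theta)r,(1+\theta)r]$. A regular episode makes all its attempts by age $\tau$.

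**Lemma IV.2.** *Sample the data of one episode for every node.*

1. *With probability at least $1-K^2\zeta$, all these episodes are regular. The same holds for episodes started in arbitrary phases, if the lower bound on the length is dropped.*
2. *Orient a link. On each strand, add the $\ell$ variables $X$ of the forward clocks, and let $Y$ be the largest absolute deviation of these $\Delta$ sums from $\ell$. Then $E[Y]\le\theta\ell/(de^{2\Lambda})$.*

*Proof.* A fast clock turns slow at rate $\kappa$. Hence a clock is irregular with probability at most $e^{-\kappa\tau}+2r\cdot\zeta/(2r)=2\zeta$. By the Chernoff bound, an Erlang length is out of range with probability at most $2e^{-\theta^2q/4}\le2\zeta$. Starting in a later phase only shortens it. There are $O(Ks^2)$ clocks and lengths, which proves the first claim.

Each sum in the second claim has mean and variance $\ell$. Thus $E[Y^2]\le\Delta\ell$, and the claim follows from the choice of $\ell$. ∎

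### B. Survival on Wide Graphs

*Proof of Theorem IV.1, part 1.* Let $v_0,\dots,v_{K-1}$ be the Hamiltonian cycle, with subscripts read modulo $K$. We call the link from $v_i$ to $v_{i+1}$ the *forward link* of $v_i$. Start with only $v_0$ infected, and let $0=t_0<t_1<\cdots$ be the successive times at which hubs become infected.

Sample independent episode data indexed by triples $(v,i,j)$, and use these data for the $j$-th episode of node $v$ that begins in $[t_i,t_{i+1})$. The index of an episode is determined by the past and has not been used before, so the process has the correct law. We refer to the data $(v,i,1)$, over all nodes $v$, as *block $i$*.

A strand of the forward link of $v_i$ is *open* in block $i$ if all its $\ell$ forward clocks start fast. Let $U_i$ be the smallest sum of the forward variables $X$ over the open strands. Let $Y_i$ be the variable of Lemma IV.2 for this link and block.

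Group the blocks into consecutive *laps* of $K$ blocks. A lap is *good* if

- all its episode data are regular,
- each of its blocks has an open strand, and
- $\sum_i\min(Y_i,W)\le\theta K\ell/2$, where the sum runs over the lap.

The first condition fails with probability at most $K^3\zeta$, and the second with probability at most $K(\ell\kappa)^\Delta\le K\zeta$. Since $E[Y_i]\le\theta\ell/4$, Hoeffding's inequality and (3) bound the failure probability of the third by $\zeta$. Thus the laps are independently good, each with probability at least $1-K^{-s}/2$.

In a good lap we have $U_i\le W$, so $|U_i-\ell|\le\min(Y_i,W)$. Within a sequence of good laps, it follows that
$$\Big|\sum_{i=h}^{j-1}U_i-(j-h)\ell\Big|\le\theta K\ell\qquad\text{for }0\le j-h\le K. \tag{5}$$

In the first lap we impose one more condition: in block $i$, every clock of $v_i$ that does not point into its forward link starts slow. These clocks enter the definition of a good lap only through their own regularity. Hence the first lap is good and satisfies this condition with some probability $p_0>0$.

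Suppose that this happens and that the first $m$ laps are good. We claim that, for every $i<mK$, we have $t_{i+1}=t_i+U_i$ and the hub infected at that time is $v_{i+1}$. Assume the claim for smaller indices, and let $t'=\min(t_{i+1},t_i+U_i)$. Up to time $t'$, each interval between hub infections has length at most $W<(1-\theta)r$. No node begins two episodes in such an interval, so all episodes begun before $t'$ are regular.

*Step 1: attempts stay near their source.* Trace an attempt made by time $t'$ back through relay episodes to a hub episode, say the one begun at $t_j$ with $j\le i$. Each step takes time at most $\tau$. The chain has at most $\ell-1$ relay episodes. Otherwise its first $\ell$ relay episodes would begin within time $W$ of each other, and would therefore occupy $\ell$ distinct relays of one strand. Thus the attempt occurs by time $t_j+W$, on a strand incident to $v_j$.

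*Step 2: the forward link is clear.* Earlier episodes of $v_{i+1}$, or of relays in the forward link of $v_i$, stem from hub episodes with index $j\le i+1-K$. If there are any, Step 1 shows that they end by time $t_{i+1-K}+W+(1+\theta)r$. By (5),
$$t_i-t_{i+1-K}\ge(1-\theta)K\ell-\ell>W+(1+\theta)r,$$
where the last inequality uses (3) and (4). Hence these nodes are all susceptible at time $t_i$. Along each strand, the infection then advances at the first ring of each forward clock, and it stops at a clock that starts slow. Unless another hub infection intervenes, it first reaches $v_{i+1}$ at time $t_i+U_i$.

*Step 3: all other attempts on hubs fail.* Consider any other attempt on a hub at a time $t\in(t_i,t']$, and let $j$ be as in Step 1. Because $H$ is $\gamma$-wide, the target is $v_h$ for an integer $h$ satisfying either $h=j+1\le i$ or $0\le j-h\le(1-\gamma)K$. The extra condition on the first lap ensures $h\ge0$. By (3)–(5),
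$$t-t_h\le W+(1-\gamma)K\ell+\theta K\ell=W+(1-9\theta)K\ell<(1-\theta)r .$$
The target is therefore still infected. This proves the claim.

Each good lap lasts at least $(1-\theta)K\ell\ge r$. Consequently $E[Z(mr)]\ge p_0(1-K^{-s}/2)^m$ for every $m$. In the original time unit, this gives $\lambda\le-\log(1-K^{-s}/2)\le K^{-s}$. ∎

### C. Extinction on Short Graphs

*Proof of Theorem IV.1, part 2.* Start from an arbitrary state. Call the episodes in progress at time $0$ *old*, measuring their ages and lengths from time $0$, and call the others *new*. Let $\mathcal R$ be the event that the first new episode of every node has regular data and that the old episodes are regular apart from the lower bound on their length. By Lemma IV.2, $P(\mathcal R)=1-o(1)$.

On $\mathcal R$, each node begins at most one new episode by time $(1-\theta)r$. Suppose that no episode begins in the interval
$$J=\big((1-\theta)r-\tau,\ (1-\theta)r\big].$$
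Then no attempt is made after this interval, and $Z(2r)=0$.

Suppose instead that an episode begins in $J$. Its new ancestors occupy distinct nodes, so together with it they form a path in the graph. The first begins by time $\tau$, and each step takes time at most $\tau$. Remove the steps before the first hub and after the last hub, of which there are at most $\ell-1$ at each end. The remaining path takes time at least
$$(1-\theta)r-2W\ge(1-7\theta)K\ell .$$
It follows a path of $H$, so it crosses at most $(1-10\theta)K$ links. Its duration therefore exceeds $\ell$ per link by a total of at least $3\theta K\ell$. We show that such an excess is unlikely.

Let $t_u$ be the time at which node $u$ begins its first new episode. Call an ordered pair $(u,v)$ of adjacent nodes *exceptional* if $t_u<\infty$ and $v$ recovers during $[t_u,t_u+\tau]$. The time $t_u$ is a stopping time, and $v$ recovers at rate at most $q/r$ in every state. Thus the number $Q$ of exceptional pairs satisfies
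$$W\,E[Q]\le \ell\tau\cdot dK\Delta\ell\cdot\frac{\tau q}{r}\le2d\ell\,\Delta q\tau^2=o(K\ell).$$

If the ancestral path uses a pair $(u,v)$ that is not exceptional, then $v$ is susceptible from $t_u$ until $u$ infects it. The first attempt therefore succeeds, and the step takes exactly the time $X$ of that clock.

For each oriented link $f$, let $Y_f$ be the variable of Lemma IV.2 for the first new episodes. The path crosses $f$ in time at most $\ell+Y_f$ if it uses no exceptional pair there, and in time at most $W$ in any case. Hence
$$3\theta K\ell\le\sum_fY_f+WQ .$$
There are at most $dK$ oriented links, so the right-hand side has expectation at most $\theta K\ell e^{-2\Lambda}+o(K\ell)$. By Markov's inequality, uniformly over the initial state,
$$P\big(Z(2r)>0\big)\le\tfrac13e^{-2\Lambda}+o(1)\le\tfrac12e^{-2\Lambda}.$$

Return to the original time unit. The Markov property gives $E_\xi[Z(t)]\le n(e^{-2\Lambda}/2)^{\lfloor t/2\rfloor}$ for every initial state $\xi$. Therefore
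$$V(\xi)=\int_0^\infty e^{\Lambda t}E_\xi[Z(t)]\,dt$$
is finite, is positive wherever $Z>0$, and satisfies $-\mathcal LV-\Lambda V=Z$. Since $\mathcal C_n$ contains all nonnegative functions, a large multiple of $V$ is a certificate of order $n$ for the rate $\Lambda$. ∎

## V. Graph Representation of Constraint Systems

We now produce the wide and short graphs required by Theorem IV.1.

**Proposition V.1.** *For all $D$ and $\delta>0$, there are constants $d$ and $\gamma$ with the following property. From a $D$-bounded system $\Phi$ with sufficiently many variables $N$, one can construct in polynomial time a connected graph $H(\Phi)$ with $K=\Theta(N)$ nodes and maximum degree at most $d$. This graph is $\gamma$-wide if $\Phi$ is satisfiable and $\gamma$-short if $\Phi$ is $\delta$-far.*

### A. Construction of the Graph

*Sets.* We first write $\Phi$ as an exact cover problem. The *elements* are the variables $x$, the constraints $e$, and the triples $(e,x,t)$ with $x\in e$ and $t\in\{0,1\}$. For each variable $x$ and bit $t$, and for each assignment $\nu$ allowed by a constraint $e$, define
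$$S_{x,t}=\{x\}\cup\{(e,x,1-t):e\ni x\},\qquad S_{e,\nu}=\{e\}\cup\{(e,x,\nu_x):x\in e\}.$$
The *owners* of these sets are $x$ and $e$, respectively. Order each set cyclically, with the owner first and the triples following by the index of $e$ in $S_{x,t}$ and by the index of $x$ in $S_{e,\nu}$.

*Wires.* For each element $u$, create nodes $u^-$ and $u^+$. For each set containing $u$, join them by a new path, called a *wire*,
$$u^-=\alpha_0,\ \alpha_1,\ \dots,\ \alpha_{50},\ \alpha_{51}=u^+ .$$
The node $\alpha_j$ and the edge $\alpha_j\alpha_{j+1}$ are *even* or *odd* according to $j$.

*Ties.* Whenever $\beta$ is the wire following $\alpha$ in the cyclic order of a set, join each of the pairs
$$(\alpha_{11},\beta_{32}),\quad(\beta_{31},\alpha_{20}),\quad(\alpha_{21},\beta_{42}),\quad(\beta_{41},\alpha_{10})$$
by a new path of length two, called a *tie*. The four ties form a cycle together with the even edges $\alpha_{10}\alpha_{11}$, $\alpha_{20}\alpha_{21}$ and the odd edges $\beta_{31}\beta_{32}$, $\beta_{41}\beta_{42}$. We call this cycle a *loop*.

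*Terminals.* Join every wire node without a tie, including $u^\pm$, to its own new *terminal* by a path of length two. The terminal inherits the parity of the wire node. Each wire node now has exactly one edge outside the wires, and this edge leads to a *middle node* of degree two.

*Slots.* An owner of $m$ sets, each of size $g$, receives $(21m+1)g$ *slots*. A slot consists of two new nodes. Its *entry* is adjacent to all even terminals on the wires of the owner's sets, and its *exit* is adjacent to all the odd ones.

Two slots *conflict* if their owners coincide or own intersecting sets. The conflict graph has bounded degree, so we can color it greedily with $O(1)$ colors. Arrange the slots cyclically, one color class after another. Join each exit to the next entry by an edge within a class, and by a path with $N$ inner nodes between classes. This completes $H(\Phi)$.

### B. Analysis of the Graph

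*Proof of Proposition V.1.* Connectivity and the bounds on size, degree, and running time follow from the construction.

Suppose that $\sigma$ satisfies $\Phi$. Choose the sets $S_{x,\sigma_x}$ and $S_{e,\sigma|_e}$. They cover each element exactly once, and each owner has one chosen set. Select all ties, all paths to terminals, the even edges on the wires of chosen sets, and the odd edges on the other wires. Every wire node then meets exactly one selected wire edge, and exactly two opposite wire edges are selected in each loop.

The selected edges therefore form paths of two kinds, which we call *passes*.

- A pass of the first kind is one wire edge with a terminal path at each end.
- A pass of the second kind is a wire edge of a loop, continued at each end by a tie, one further wire edge, and a terminal path.

Each pass uses the wires of a single set. Wire edges and ties both change parity, so each pass joins an even terminal to an odd one. By the spacing of the ties, no unselected wire edge has both ends in the same pass.

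A wire has $42$ terminals attached to its inner nodes, and the wire of a chosen set also uses the two terminals at its ends. Thus an owner has exactly $(21m+1)g$ passes. Inserting one pass into each of its slots produces a Hamiltonian cycle.

Regard each pass as part of its slot. An edge outside the cycle is either an unselected wire edge or an edge from an entry or exit to a terminal of another pass. In both cases it joins two distinct conflicting slots. These have different colors, so both arcs between them contain at least $N$ nodes. Hence $H(\Phi)$ is $\gamma$-wide whenever $\gamma K\le N$.

Conversely, let $\mathcal P$ be a path with more than $(1-\gamma)K$ nodes. Call an element *spoiled* if some node on its wires, or some middle node adjacent to them, is not an inner node of $\mathcal P$. At most $2(\gamma K+2)$ elements are spoiled.

Let $u$ be unspoiled. At every node on its wires, $\mathcal P$ uses the edge to the middle node, and hence exactly one wire edge. Each of these wires is therefore either *on*, meaning that $\mathcal P$ contains exactly its even edges, or *off*, meaning that $\mathcal P$ contains exactly its odd edges. Considering $u^-$ shows that exactly one wire of $u$ is on.

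If a set has no spoiled element, then its wires are all on or all off. Otherwise an on wire would be followed by an off wire, and $\mathcal P$ would contain their loop. If neither set owned by $x$ has a spoiled element, let $\sigma_x$ be the bit for which $S_{x,\sigma_x}$ is on. Assign the other variables arbitrarily.

Consider a constraint $e$ such that no set owned by $e$ or by its variables has a spoiled element. Some $S_{e,\nu}$ is on. For each $x\in e$, this set shares the element $(e,x,\nu_x)$ with $S_{x,1-\nu_x}$, which must be off. Thus $\sigma|_e=\nu$, and $e$ is satisfied.

Each spoiled element affects at most $D$ constraints, so $\sigma$ violates at most $2D(\gamma K+2)$ of them. There are at least $N/3$ constraints, and $K=O(N)$. For a sufficiently small rational $\gamma$ and large $N$, the system is therefore not $\delta$-far. ∎

For parity systems, the construction also has a local symmetry.

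**Lemma V.2.** *Fix $s$ and the matrix $B$ of a $D$-bounded parity system. Let $G_c=G(H(\Phi_c),s)$, where $\Phi_c$ is the system $B\sigma=c$. The graphs $G_c$ can be placed on a common node set, with permutations $\pi_\sigma$ for $\sigma\in\mathbb F_2^N$, so that:*

1. *$\pi_\sigma$ is an isomorphism from $G_0$ to $G_{B\sigma}$;*
2. *the neighbors of any node in $G_c$ depend on at most one coordinate of $c$;*
3. *for fixed $c$, the values of $\pi_\sigma^{-1}$ on a node and its neighbors in $G_c$ depend on $O(1)$ coordinates of $\sigma$, uniformly in $s$.*

*Proof.* Name the set $S_{e,\nu}$ by $e$ and the first two coordinates of $\nu$. Name each wire by its set and its position in the cyclic order, and name the remaining nodes and edges accordingly. The slots and their conflicts do not depend on $c$, so we use the same coloring and arrangement throughout. The only role of $c_e$ is to determine the end nodes of the last wire of each set owned by $e$. This proves the second claim.

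Let $\pi_\sigma$ act by
$$(e,x,t)\mapsto(e,x,t+\sigma_x),\qquad S_{x,t}\mapsto S_{x,t+\sigma_x},\qquad S_{e,\nu}\mapsto S_{e,\nu+\sigma|_e}.$$
It fixes the elements $x$ and $e$, the slots, and the paths between slots. It preserves membership, ownership, and cyclic orders. It therefore extends to wires, ties, terminals, and strands, which proves the first claim.

The preimage of a hub depends on at most two coordinates of $\sigma$. The preimages of all relays in a link are determined by the coordinates for its two hubs. A hub meets at most $d$ links, which proves the third claim. ∎

## VI. Limits of Decay Rate Analysis

We can now state the main results. Let $\mathcal M(C)$ be the class of GeNeSIS models with the following properties, where $n$ is the number of nodes:

- the graph is connected and has maximum degree at most $C$;
- transmission times have a two-phase hyperexponential distribution;
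- recovery times have an Erlang distribution with mean one and at most $C\log n$ phases;
- all rates and probabilities are ratios of integers not exceeding $n^C$.

**Theorem VI.1.** *For all $\Lambda,a\ge1$, there is a constant $C$ such that it is NP-hard to distinguish the models in $\mathcal M(C)$ with $\lambda\le n^{-a}$ from those with $\lambda\ge\Lambda$.*

**Theorem VI.2.** *For all $\Lambda,a\ge1$, there is a constant $C$ such that, for infinitely many $n$, some $n$-node model in $\mathcal M(C)$ satisfies*
$$\lambda\ge\lambda_n\ge\Lambda\qquad\text{and}\qquad\lambda_k\le n^{-a}\quad\text{for all }k\le n/C .$$

By Proposition III.3, Theorem VI.2 applies to the bound in [1] and to its refinements by bounding moment closures. A closure that tracks all joint moments up to a given order needs $2^{\Omega(n)}$ variables to certify a rate above $n^{-a}$ on these models. Theorem VI.1 has the following consequence for certificates of any other form.

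**Corollary VI.3.** *Let $\Lambda,a,C$ be as in Theorem VI.1. Unless $\mathrm{NP}=\mathrm{coNP}$, no sound system of polynomial-size certificates, checkable in polynomial time, proves $\lambda>n^{-a}$ for every model in $\mathcal M(C)$ with $\lambda\ge\Lambda$.*

*Proof of Theorem VI.1 and Corollary VI.3.* Given a sufficiently large system $\Phi$ as in Lemma II.2, construct $G(H(\Phi),s)$ with $s=\lceil a\rceil+1$. This takes polynomial time and gives a model in $\mathcal M(C)$ for a suitable $C$. Since $n=\Theta(K)$, we have $K^{-s}\le n^{-a}$ for large $K$.

By Proposition V.1 and Theorem IV.1, satisfiable systems give $\lambda\le n^{-a}$, and $\delta$-far systems give $\lambda\ge\Lambda$. Certificates as in the corollary would exist in the second case and not in the first. They would therefore place a coNP-complete problem in NP. ∎

*Proof of Theorem VI.2.* Take $B,c,\tilde E$ from Lemma II.3, put $s=\lceil a\rceil+1$, and consider the models of Lemma V.2. The system $\Phi_0$ is satisfiable and $\Phi_c$ is $1/4$-far. Hence
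$$\lambda(G_0)\le K^{-s},\qquad \lambda(G_c)\ge\lambda_n(G_c)\ge\Lambda .$$
Since $n=\Theta(K)=\Theta(N)$, it suffices to prove that
$$\lambda_k(G_c)\le\lambda(G_0)\qquad\text{for }k\le c_1N, \tag{6}$$
where $c_1>0$ is a small constant independent of $s$. We do so by converting a certificate for $G_c$ into a Lyapunov function for $G_0$.

Give each infected node a clock toward every other node, with clocks toward non-neighbors infecting nobody. This leaves the spreading process unchanged and puts all the models $G_{c'}$ on one state space. Write $\mathcal L_{c'}$ for their generators. A function of the original state of $G_c$ is also a function on this space, and $\mathcal L_c$ acts on it as before. Below, $\mathcal F_k$ and $\mathcal C_k$ refer to the original local states of $G_c$.

Let $\xi^\sigma$ be the state obtained from $\xi$ by renaming each node $i$ as $\pi_\sigma(i)$. Put $f^\sigma(\xi)=f(\xi^\sigma)$ and define
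$$(\Pi f)(\xi)=\tilde E\big[f^\sigma(\xi)\big].$$
Since $Z^\sigma=Z$, we have $\Pi Z=Z$. If $g\in\mathcal F_k$, then $\sigma\mapsto g^\sigma(\xi)$ has degree $O(k)$ by Lemma V.2. For small $c_1$, Lemma II.3 therefore gives
$$\Pi f\ge0\qquad\text{for all }f\in\mathcal C_k. \tag{7}$$

We next show that
$$\Pi\mathcal L_cf=\mathcal L_0\Pi f\qquad\text{for all }f\in\mathcal F_{2k}. \tag{8}$$
By linearity, we may assume that $f$ depends only on the local states of a set $I$ of at most $2k$ nodes. Fix $\xi$ and define
$$h(\sigma)=(\mathcal L_cf)^\sigma(\xi)-(\mathcal L_0f^\sigma)(\xi).$$
Both $f$ and $\mathcal L_cf$ involve only variables $y^i$ and $x^{ji}$ whose indices belong to $I$ or to its neighbors in $G_c$. Moreover, $(\mathcal L_0f^\sigma)(\xi)$ is a fixed linear combination of values of $f^\sigma$. By Lemma V.2, $h$ thus depends on $O(k)$ coordinates of $\sigma$.

Since $\pi_\sigma$ is an isomorphism from $G_0$ to $G_{B\sigma}$, we have $\mathcal L_0f^\sigma=(\mathcal L_{B\sigma}f)^\sigma$. The action of a generator on $f$ depends on the graph only through the edges meeting $I$. These edges are determined by the right-hand sides of at most $2k$ equations $e_1,\dots,e_m$. If $\sigma$ satisfies these equations of $\Phi_c$, then $\mathcal L_{B\sigma}f=\mathcal L_cf$, and so $h(\sigma)=0$. Consequently
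$$h=\sum_{j=1}^m\mathbf 1\{\sigma\text{ violates }e_j\}\cdot h\prod_{i<j}\mathbf 1\{\sigma\text{ satisfies }e_i\}.$$
In each term, the first indicator is multiplied by a function of degree $O(k)$. For small $c_1$, Lemma II.3 gives $\tilde E[h]=0$. This proves (8).

Finally, let $V$ be a certificate of order $k$ for the rate $\mu$ on $G_c$. Then $V\in Z+\mathcal C_k\subset\mathcal F_{2k}$. Applying $\Pi$ to (1) and using (7) and (8), we obtain
$$\Pi V\ge Z,\qquad \mathcal L_0\Pi V\le-\mu\,\Pi V$$
at every state. By (2), $\lambda(G_0)\ge\mu$. This proves (6). ∎

**Remark VI.4.** The gap becomes much larger if the degree and the number of recovery phases may grow polynomially, with the rates written in binary. Take $s=\lfloor K^{1/20}\rfloor$, so that $n=\Theta(K^{11/10})$. The same proofs then give both theorems with $\exp(-n^{1/22})$ in place of $n^{-a}$, and with $k\le n^{9/10}$ in Theorem VI.2.

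**Remark VI.5.** For the Markovian model on a connected graph, with recovery rate one and transmission rate $\beta$, a randomized polynomial-time algorithm distinguishes $\lambda\ge1/2$ from $\lambda\le n^{-2}$. This is a standard consequence of monotonicity [21].

Indeed, if $\beta\le1/(2n)$, the spectral bound gives $\lambda\ge1/2$. Otherwise, from any state with an infected node, all nodes are infected one time unit later with probability at least $p=e^{-n}(1-e^{-1/(2n^2)})^n$. Let $u(t)$ be the survival probability from the fully infected state. Monotonicity gives $u(t+t')\le u(t)u(t')$, and the Markov property gives $u(j(t+1))\ge(p\,u(t))^j$. Hence
$$e^{-\lambda t}\le u(t)\le e^{-\lambda t}/p .$$
At $t=2\log(4/p)=O(n\log n)$, the two cases give $u(t)\le1/4$ and $u(t)=1-o(1)$, respectively, so simulation separates them. By Theorem VI.1, the same problem is NP-hard for phase-type times.

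## VII. Conclusion

We have shown that the exponential cost of the exact characterization in [1] cannot, in the worst case, be avoided by raising the order of a moment closure. On graphs of bounded degree, with two transmission phases and logarithmically many recovery phases, order $\Omega(n)$ can be necessary to certify even a polynomially small fraction of the decay rate. Approximating the rate on this class is NP-hard.

Our distributions depend on the size of the network. In particular, the fast transmission rate in Theorems VI.1 and VI.2 is of order $n$. We do not know whether similar bounds hold for one fixed pair of distributions, or when one of the two distributions is exponential. Our results also leave room for efficient improvements on networks where $-\eta(\mathcal A)$ is already bounded below by a positive constant.
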